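# A Sharp Storage Threshold for Cross-Model Computation Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A result prepared by one model can serve other models for as long as it stays in storage. Existing guarantees for cross-model reuse compare each decision with the best decision for the current epoch, so they give no credit for future reuse. We study the long-term problem, whose benchmark is the best clairvoyant schedule with $k$ storage slots.

Suppose that each task can use one of at most $K$ results and that the online scheduler has $\alpha k$ slots. We prove a sharp threshold at $\alpha=K$. For every $\alpha>K$, a deterministic scheduler has a constant competitive ratio. For every $1\le\alpha<K$, the best ratio on catalogues of size $O(k)$ is $2^{\Theta(k)}$ for deterministic schedulers and $\widetilde\Theta(k)$ for randomized ones. The lower bounds are unconditional and hold even when the workload splits into components of constant size.

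For polynomially bounded preparation costs, component structure becomes decisive. Component workloads admit a constant randomized ratio with $(1+\epsilon)k$ slots, whereas general workloads force $\widetilde\Omega(k)$ for small $\epsilon$. All upper bounds extend to unknown quality and delayed feedback at an additive cost of $\widetilde O(\sqrt T)$.

## 1 Introduction

Serving systems for large language models (LLMs) save work by storing intermediate results, such as summaries and attention caches. When several models share a store, a task usually has alternatives. A question might be answered from a short summary, from a long summary, or from another model's converted cache, each with its own cost and quality.

Cheng et al. (2026) formalize this setting as *cross-model computation reuse* and obtain $\widetilde O(\sqrt T)$ regret. As they point out, their benchmark is evaluated on the states that the scheduler actually visits, so it does not compare different retention histories. Yet a preparation often pays off only over many epochs, and a scheduler can have zero regret while being arbitrarily wasteful (Proposition 1).

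We therefore ask: *how much storage does an online scheduler need to compete with the best long-term reuse schedule?* Two challenges arise.

*Challenge I: Choosing among alternatives.* In ordinary caching, a request identifies the item that the optimum holds, and any constant fraction of spare storage gives a constant competitive ratio. A task with alternatives does not identify that item. A wrong choice may become visible only later, through the extra storage that other tasks require.

*Challenge II: Learning while retaining.* Quality feedback depends on the scheduler's own random choices. Estimated costs therefore form an adaptive input, to which guarantees for randomized caching do not directly apply.

Our main contributions are as follows:

- **A sharp threshold.** A storage factor above $K$ suffices for a constant ratio. Every smaller factor forces a linear randomized ratio and an exponential deterministic ratio. We nearly match these bounds without any spare storage (Theorem 1).
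- **The role of components.** With polynomially bounded preparation costs, the component assumption of Cheng et al. lowers the randomized threshold from $K$ to $1$. Both randomization and components are needed for this improvement (Theorems 1 and 2).
- **Unknown quality.** Every competitive scheduler can be converted into one that learns quality from delayed feedback and keeps its ratio (Theorem 3).

| Workload | Storage factor | Deterministic | Randomized |
|---|---|---|---|
| Any | $\alpha>K$ | $O(1)$ | $O(1)$ |
| General or component, any costs | $1\le\alpha<K$ | $2^{\Theta(k)}$ | $\widetilde\Theta(k)$ |
| Component, $W\le k$ | $1<\alpha<K$ | $k^{\Omega(1)}$ | $O(1)$ |
| General, $W\le k$ | $1\le\alpha<K$ | $k^{\Omega(1)}$ | $\Omega(\log k)$, and $\widetilde\Theta(k)$ for $\alpha$ near $1$ |

*Table 1: Worst-case competitive ratios. Here $W$ is the largest preparation cost divided by the smallest. The parameters $K$ and $\alpha$ are fixed, and catalogues and components have sizes $O(k)$ and $O(1)$, with constants depending on $K$ and $\alpha$.*

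## 2 Related Work

### 2.1 Computation Reuse

Cheng et al. (2026) optimize preparation and assignment within an epoch. We keep their costs, quality model and component structure, and strengthen the benchmark. Work on semantic caching learns a good cache for a query distribution (Atalar et al., 2026). Our task sequences are arbitrary, and our benchmark may change its store.

### 2.2 Caching with Alternatives

For $K=1$, a constant ratio at every $\alpha>1$ is classical (Sleator and Tarjan, 1985; Young, 2002). Multi-level paging allows alternatives that form a chain (Bansal et al., 2021).

Arbitrary alternatives have been studied as *paging with request sets* and as *metrical service systems with multiple servers* (Feuerstein, 1998; Epstein et al., 2006; Chiplunkar and Vishwanathan, 2015). With unit costs, Feuerstein obtains ratio $Kk$ using $Kk$ slots. With unit costs and no spare storage, the deterministic ratio is polynomial in $k$ for fixed $K$, and Hwang (2026) obtains randomized ratio $(k+1)\ln(2kK)$.

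Chiplunkar and Vishwanathan prove a randomized lower bound of $\Omega(\log kK)$ without spare storage. They also give evidence, under the Unique Games Conjecture, that polynomial-time algorithms need a storage factor of $K$. Our barrier at $K$ holds with unlimited computation. We know of no earlier polynomial randomized lower bound for constant $K$ with spare storage.

Bhattacharya et al. (2023) maintain an $O(K)$-approximate set cover with $O(K\log K)$-competitive recourse. Our upper bound above the threshold is in the same spirit and adapts Young's Landlord algorithm. The main contribution is the lower bound at every $\alpha<K$.

That lower bound borrows three tools: long-code gadgets (Dinur and Safra, 2005; Khot and Regev, 2008), gradual elimination of codewords (Bienkowski et al., 2019), and nested cost scales (Fiat and Ricklin, 1994). Our use of probabilistically checkable proofs in Theorem 2 has a precedent in the sensitivity lower bounds of Fleming and Yoshida (2024).

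### 2.3 Online Learning

Levy et al. (2024) combine a competitive ratio with a regret term for paging with unknown page weights. Our reduction concerns unknown service costs and treats the scheduler as a black box. It uses the confidence bounds of Abbasi-Yadkori et al. (2011) and a fixed update grid, as in batched linear bandits (Han et al., 2020).

## 3 System Model and Problem Formulation

### 3.1 System Model

**Scheduling inputs.** The catalogue $\mathcal G$ contains $N$ results. Result $g$ occupies one slot and has preparation cost $F_g>0$. Write $F(U)=\sum_{g\in U}F_g$ and $W=F_{\max}/F_{\min}$.

At epoch $t\le T$, a set $\mathcal R_t$ of at most $M$ tasks arrives. Task $r$ has a set $\mathcal G_r$ of at most $K$ compatible results. It can also run natively, which we denote by option $0$. Option $g$ has *service cost* $e_{rg}+\omega\ell_{rg}$, where $e_{rg}\ge0$ is the execution cost, $\ell_{rg}\in[0,1]$ is the expected quality loss, and $\omega>0$. The task sequence is fixed independently of the scheduler's randomness.

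**Scheduling decisions and cost.** The store starts as $U_0=\varnothing$. After seeing $\mathcal R_t$, the scheduler chooses $U_t\subseteq\mathcal G$ and assigns the tasks. With known quality, its total cost is

$$
\mathrm{ALG}=\sum_{t=1}^T\bigl[F(U_t\setminus U_{t-1})+f_t(U_t)\bigr],\qquad
f_t(U)=\sum_{r\in\mathcal R_t}\ \min_{g\in(U\cap\mathcal G_r)\cup\{0\}}(e_{rg}+\omega\ell_{rg}).
$$

Every deletion follows an insertion of the same result. Charging $F_g$ for both therefore at most doubles the preparation cost.

**Quality feedback.** When quality is unknown, the scheduler pays the true service costs of its assignments. Following Cheng et al., we then make the following assumption.

**Assumption 1 (Linear quality).** Each option has an observed context $\phi_{rg}\in\mathbb R^d$ with $\|\phi_{rg}\|_2\le1$, and $\ell_{rg}=\phi_{rg}^\top\theta^\star$ with $\|\theta^\star\|_2\le S_\theta$ for a known $S_\theta$. An assignment made at epoch $t$ yields one observation in $[0,1]$ before epoch $t+D+1$. Given all information available before it is revealed, the observation has mean $\ell_{rg}$.

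Some of our results also use their structural assumption.

**Assumption 2 (Component structure).** The catalogue has a known partition into components of at most $K_{\mathrm c}$ results, and each $\mathcal G_r$ lies within one component.

### 3.2 Problem Formulation

Let $\mathrm{OPT}$ be the minimum total cost of a schedule that knows all tasks and qualities and satisfies $|U_t|\le k$. An online scheduler has *storage factor* $\alpha$ if it always satisfies $|U_t|\le\alpha k$. It is *$\rho$-competitive* on a catalogue if

$$
\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+b
$$

for every task sequence, where $b$ does not depend on the sequence.

A *binary task* is a set of compatible results with service cost $0$ for reuse and $1$ for native execution. All our lower bounds use one binary task per epoch, with known costs.

**Proposition 1.** *A scheduler that minimizes the current epoch's cost at every epoch has no finite competitive ratio.*

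*Proof.* Take one result with preparation cost $2$ and repeat its binary task. Native execution is always the best current decision, so the scheduler pays $T$. However, $\mathrm{OPT}\le2$. ∎

## 4 Retention-Aware Reuse Scheduling

### 4.1 Choosing Alternatives for Challenge I

**Credit Scheduling.** For each task, sort by service cost the results that are cheaper than native execution. Taking prefixes and successive cost differences gives

$$
f_t(U)=f_t(\mathcal G)+\sum_j p_j\,\mathbf 1[U\cap R_j=\varnothing],\qquad p_j\ge0,\quad |R_j|\le K.
$$

The scheduler keeps a virtual store $X$, initially empty, and credits $y_g\in[0,F_g]$, initially zero. In each epoch it simulates the following process for one unit of time.

1. For every $j$ with $X\cap R_j=\varnothing$, raise the credit of each $g\in R_j$ at rate $p_j$.
2. When a result $g\notin X$ reaches $y_g=F_g$, insert it into $X$.
3. While $|X|>\alpha k$, subtract $\min_{g\in X}y_g$ from all credits in $X$, and delete the results with zero credit.

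The actual store $U_t$ minimizes $f_t$ among the virtual stores held for positive time in this epoch.

**Component Scheduling.** Under Assumption 2, each component runs its own randomized algorithm over its subsets. Whenever the expected total storage is too large, all components are charged a common rent per stored result. The scheduler considers independent copies of this process and follows the first copy that fits. Appendix C.1 gives the details.

### 4.2 Quality Learning for Challenge II

**Optimistic Replay** takes any scheduler $\mathcal A$ for known quality and divides time into blocks of $B=\lceil\sqrt T\rceil$ epochs. At the start of a block, it computes $V=I+\sum\phi\phi^\top$ and the ridge estimate $\widehat\theta$ from the revealed feedback. Tasks in this block receive the surrogate losses

$$
\ell^-_{rg}=\operatorname{clip}_{[0,1]}\bigl(\phi_{rg}^\top\widehat\theta-\bar\beta\,\|\phi_{rg}\|_{V^{-1}}\bigr),
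$$

where $\Lambda_T=d\ln(1+MT/d)$ and $\bar\beta=\frac12\sqrt{\Lambda_T+2\ln T}+S_\theta$. Surrogates of earlier tasks are never revised.

The scheduler then draws a fresh random seed, reruns $\mathcal A$ in simulation on all earlier surrogates, and follows that run throughout the block. The fresh seed is independent of the input on which it is used.

## 5 Theoretical Guarantees

### 5.1 The Storage Threshold

**Theorem 1 (Storage threshold).** *Fix $K\ge2$ and suppose that quality is known.*

*(a) If $\alpha>K$, Credit Scheduling satisfies*

$$
\mathrm{ALG}\le\frac{(K+1)\alpha}{\alpha-K}\,\mathrm{OPT}.
$$

*(b) If $1\le\alpha<K$, there are constants $c,C>0$, depending only on $K$ and $\alpha$, such that the following hold for all large $k$. In both statements, $N\le Ck$ and Assumption 2 holds with $K_{\mathrm c}\le C$.*

- *On some catalogue with $W\le e^{Ck}$, every randomized scheduler has ratio at least $ck$.*
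- *For each integer $2\le S\le e^{ck}$, on some catalogue with $W\le S^C$, every deterministic scheduler has ratio at least $cS$.*

*(c) With $\alpha=1$ and $N\ge k\ge2$, there is a randomized scheduler with ratio $O(k\log k\log N)$ and a deterministic scheduler with ratio at most $2(eN/k)^k$.*

Appendix A proves (b), and Appendix B proves (a) and (c). For $N=O(k)$, raising the storage factor from $1$ to any constant below $K$ thus improves the worst-case randomized ratio by at most a factor $O(\log^2k)$.

The proof of (b) forces a choice on each of several blocks of expensive results. The optimum holds a hidden $1/K$ fraction of a block. If the scheduler stores nearly the whole block, it uses nearly $K$ times as much space there. Otherwise, there is a test that makes it hold nearly $K$ times as many cheap results as the optimum. Tests reveal the hidden set slowly, so the choice recurs $\Omega(k)$ times before the optimum has to change the block. Nesting the blocks at different cost scales extends the factor $K$ to almost the entire store.

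The offline schedules in this proof never run a task natively. The lower bounds therefore also apply to weighted paging with request sets.

### 5.2 Moderate Preparation Costs

The randomized bound in Theorem 1(b) uses exponentially different costs. The next theorem shows that this is necessary for component workloads, and that general workloads remain hard without such costs.

**Theorem 2 (Role of components).** *Suppose that quality is known.*

*(a) Let Assumption 2 hold, let $0<\epsilon\le1$, and let $k\ge51K_{\mathrm c}\epsilon^{-2}\ln(4kW)$. Component Scheduling has storage factor $1+\epsilon$ and satisfies*

$$
\mathbb E[\text{service cost}]\le(1+\epsilon)\,\mathrm{OPT}+b,\qquad
\mathbb E[\text{preparation cost}]\le O(K_{\mathrm c}^2/\epsilon)\,\mathrm{OPT}+b .
$$

*(b) There is an absolute constant $\epsilon_0>0$ such that, for $K=2$ and $\alpha=1+\epsilon_0$, general workloads with $N\le2k$ and $W\le k$ force randomized ratio $k/\log^{O(1)}k$.*

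*(c) For every fixed $K\ge2$ and $1\le\alpha<K$, general workloads with $N=O(k)$ and $W\le k$ force randomized ratio $\Omega(\log k)$.*

Appendix C gives the proof.

### 5.3 Unknown Quality

**Theorem 3 (Learning).** *Let $\mathcal A$ be $\rho$-competitive for known quality, with storage factor $\alpha$ and additive constant $b$. Under Assumption 1, Optimistic Replay has storage factor $\alpha$ and satisfies*

$$
\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+b+\alpha kF_{\max}B+\omega\Bigl[2\bar\beta\sqrt{2MT\Lambda_T}+2M(B+D)\Lambda_T+(\rho+1)M\Bigr].
$$

*With the other parameters fixed, this is $\rho\,\mathrm{OPT}+\widetilde O(\sqrt T+D)$.*

Appendix D gives the proof. Our lower bounds repeat rounds of bounded length, so an additive $o(T)$ term cannot avoid them. Table 1 therefore also holds for unknown quality when such a term is allowed.

## 6 Conclusion

The number of alternatives per task determines how much storage long-term reuse requires. Under moderate costs, randomization and component structure together remove this overhead.

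We have not determined the ratio at $\alpha=K$ exactly. For general workloads with polynomial costs and $\alpha$ close to $K$, our randomized bounds leave a gap between $\log k$ and $\widetilde O(k)$. The constants in Theorem 1(b) deteriorate quickly as $\alpha$ approaches $K$, and the schedulers in Theorem 1(c) take exponential time.

## Appendix A: Proof of Theorem 1(b)

Fix an integer $L\ge5$ with $\alpha<(1-4/L)K$, and set

$$
\delta=1/L,\qquad q=\lceil K^4L^2\ln L\rceil,\qquad n=K^q .
$$

Let $u$ be the largest integer for which $\nu=L^2u$ satisfies $Ln\nu/K\le k$. Then $\nu=\Theta(k)$, and for large $k$,

$$
\alpha k<(1-4\delta)Ln\nu\le(1-3\delta)(L-1)n\nu. \tag{1}
$$

### A.1 Detectors and Tests

A *gadget* is a copy of $\mathbb Z_K^q$. For $z\in[q]$, let $H_z=\{x:x_z=0\}$, which has size $n/K$. A *detector* is a set of at most $K-1$ points that is disjoint from $H_z$ for at most a $(1+\delta)/K$ fraction of $z\in[q]$.

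**Lemma A.1.** *Every $Y\subseteq\mathbb Z_K^q$ with $|Y|\ge\delta n$ contains a detector.*

*Proof.* Let $x$ be uniform, and let $\mu$ be its expected Hamming distance to $Y$. McDiarmid's inequality gives $\delta\le\Pr[x\in Y]\le e^{-2\mu^2/q}$. Hence $\mu\le\sqrt{q\ln L}\le\delta q/K^2$.

For $a=1,\dots,K-1$, let $x^a$ be a point of $Y$ nearest to $x-a\mathbf 1$, and put $P=\{x^1,\dots,x^{K-1}\}$. Suppose that $P\cap H_z=\varnothing$. Then either $x_z=0$, or $x_z=a\ne0$ and $x^a$ differs from $x-a\mathbf 1$ at coordinate $z$.

Each $x-a\mathbf 1$ is uniform, so the expected number of such $z$ is at most $q/K+(K-1)\mu\le(1+\delta)q/K$. Some choice of $x$ therefore makes $P$ a detector. ∎

A *test* consists of a set $I\subseteq[\nu]$ of size $\delta\nu$ and a detector $P_i$ for each $i\in I$. The number $Q$ of tests is at most $(1+n^{K-1})^\nu\le n^{K\nu}$.

A word $\mathbf z\in[q]^\nu$ *passes* the test if $P_i\cap H_{z_i}=\varnothing$ for at most $(1+2\delta)\delta\nu/K$ indices $i\in I$. Set $\eta=\delta^3/K^2$. By Hoeffding's inequality,

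$$
\Pr[\text{a uniform word fails a given test}]\le e^{-2\eta\nu}. \tag{2}
$$

Fix an integer $h>K\ln n/\eta$, and let $S=\lfloor\eta\nu/\ln(2h)\rfloor=\Theta(k)$.

**Lemma A.2.** *There is a list $\mathcal C_0$ of $(2h)^S$ words in which each test is failed by fewer than $h$ entries.*

*Proof.* Draw the entries independently and uniformly. There are at most $e^{\eta\nu}$ of them. By (2), the probability that some test is failed by $h$ entries is at most $n^{K\nu}(e^{\eta\nu}e^{-2\eta\nu})^h<1$. ∎

### A.2 Catalogue and Task Sequence

There are $\nu$ components. Each contains $L^2n$ *probe* results of preparation cost $1$, and one gadget for each *level* $j\in\{1,\dots,L-1\}$. The $\nu$ gadgets of level $j$ form *block* $j$, and each of their results costs $F_j$, where

$$
F_j=QS^{L-j},\qquad w_j=\nu F_j,\qquad m_j=(L-j)(L-2)n .
$$

Thus $K_{\mathrm c}=O(1)$, $N=O(k)$ and $W=e^{O(k)}$.

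A *sweep* of a test at level $j$ presents the binary task $P_i\cup\{p\}$ for every $i\in I$ and each of the first $m_j$ probes $p$ of component $i$. Here $P_i$ lies in that component's level-$j$ gadget. Each task has at most $K$ compatible results, all in one component. *Running* the test means presenting $w_j$ consecutive sweeps.

A *round* at level $j$ starts from $\mathcal C_0$ and has $S$ *stages*. Stage $s$ proceeds as follows.

1. Draw a uniformly random sublist $\mathcal C_s$ containing a $1/(2h)$ fraction of $\mathcal C_{s-1}$.
2. Run at level $j$ every test that all words of $\mathcal C_s$ pass. We call these the stage's *own tests*.
3. If $j<L-1$, perform one round at level $j+1$ with fresh randomness.

The input consists of independent level-1 rounds and does not depend on the scheduler. Give each level-$j$ stage weight $w_j$. One level-1 round has $S^j$ stages at level $j$, so every level has the same total weight

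$$
Z=S^jw_j=\nu QS^L .
$$

### A.3 Offline Cost

**Lemma A.3.** *Each level-1 round can be served with $k$ slots, without native execution, at cost at most $L^2nZ/S$.*

*Proof.* In a level-$j$ round, let $\mathbf z$ be the single word in $\mathcal C_S$. It passes the own tests of all $S$ stages. Throughout this round, hold $H_{z_i}$ in the level-$j$ gadget of every component $i$, and delete these results when the round ends. This takes $n\nu/K$ slots and costs $w_jn/K$. There are $S^{j-1}$ such rounds, so each level costs $nZ/(KS)$.

While a test runs at level $j$, also hold the first $m_j$ probes of each component $i\in I$ with $P_i\cap H_{z_i}=\varnothing$. This serves every task of the test. The number of these probes is at most

$$
m_j(1+2\delta)\frac{\delta\nu}{K}=(1-4\delta^2)(L-j)\frac{n\nu}{K}.
$$

Only blocks $1,\dots,j$ have stored results at this time. The total storage is therefore at most $Ln\nu/K\le k$.

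There are at most $LS^{L-1}$ stages, each with at most $Q$ tests. Probes thus cost at most $LS^{L-1}Q\cdot Ln\nu/K=L^2nZ/(KS)$. The total is at most $(L+L^2)nZ/(KS)\le L^2nZ/S$. ∎

### A.4 Online Cost

Fix a deterministic scheduler. Call a level-$j$ stage *costly* if at least one of the following holds:

- During the stage, including its nested round, there are at least $u$ insertions and deletions in block $j$.
- During its own tests, the scheduler pays at least $w_j$ for probes and native execution.

The first condition accounts for weighted changes of at least $uF_j=\delta^2w_j$. Stages of the same level are disjoint in time, and so are the own tests of all stages. No cost is therefore counted by two stages, and

$$
2\,\mathrm{ALG}\ge\delta^2\cdot(\text{total weight of costly stages}). \tag{3}
$$

Call a level-$j$ stage *exposed* if, at its start, at least $\delta\nu$ gadgets of block $j$ each have at least $\delta n$ unstored results. By Lemma A.1, some test then has all its detectors unstored. Select one such test by a fixed rule, and call the stage *caught* if this test is among its own tests.

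The selected test is determined before $\mathcal C_s$ is drawn. Fewer than $h$ entries of $\mathcal C_{s-1}$ fail it, and each survives with probability $1/(2h)$. Hence, given the past, an exposed stage is caught with probability at least $1/2$.

If a level-$j$ stage is neither exposed nor costly, then from its start to its end the store contains at least

$$
(1-\delta)^2n\nu-u\ge(1-3\delta)n\nu \tag{4}
$$

results of block $j$.

**Lemma A.4.** *Fix nested stages $\sigma_1\supseteq\dots\supseteq\sigma_{L-1}$, one at each level. With probability at least $1/2$, one of them is costly.*

*Proof.* Suppose that none is costly. If none is exposed either, then (4) holds for all $L-1$ blocks at the start of $\sigma_{L-1}$, contradicting (1). So let $\sigma_j$ be the first exposed stage. We show that it is not caught.

Suppose that it is caught. Because it is not costly, one of the $w_j$ sweeps of the selected test has no native execution and no probe preparation. Fewer than $u=\delta^2\nu$ of the test's detectors acquire a stored result during $\sigma_j$. In each of the remaining components of $I$, of which there are at least $(1-\delta)\delta\nu$, all $m_j$ probes must therefore be stored when that sweep starts.

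At the same moment, (4) holds for blocks $1,\dots,j-1$. The store then has size at least

$$
(j-1)(1-3\delta)n\nu+(1-\delta)(1-2\delta)(L-j)n\nu\ \ge\ (1-3\delta)(L-1)n\nu,
$$

again contradicting (1).

Thus, if no stage is costly, there is a first exposed stage and it is not caught. Whether $\sigma_j$ is the first exposed stage is determined at its start, and these events are disjoint over $j$. The total probability is therefore at most $1/2$. ∎

**Randomized schedulers.** Within a level-1 round, a level-$j$ stage lies on an $S^{-j}=w_j/Z$ fraction of the nested sequences. Averaging Lemma A.4 shows that the costly stages have expected weight at least $Z/2$, whatever the initial store.

Over $R$ level-1 rounds, (3) gives $\mathbb E[\mathrm{ALG}]\ge R\delta^2Z/4$, while Lemma A.3 gives $\mathrm{OPT}\le RL^2nZ/S$. Averaging over a scheduler's random seed and letting $R\to\infty$ yields

$$
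\rho\ge\frac{S}{4L^4n}=\Omega(k).
$$

**Deterministic schedulers.** Take any integer $2\le S<e^{2\eta\nu}$, and replace $Q$ by $1$ in the costs, so that $W=S^{L-1}$. Dispense with the lists $\mathcal C_s$. In an exposed stage run only the selected test, and in any other stage run no test. This defines a fixed input because the scheduler is deterministic.

The stages of one round have at most $S$ own tests in total. By (2), some word passes them all, so the proof of Lemma A.3 applies with that word. Every exposed stage is caught, so Lemma A.4 holds with probability one. The ratio is therefore $\Omega(S)$. ∎

## Appendix B: Upper Bounds in Theorem 1

### B.1 Proof of Theorem 1(a)

Each insertion of $g$ follows a rise of its credit from $0$ to $F_g$, so every epoch has finitely many events. Let $A_0=\sum_tf_t(\mathcal G)$. Let $A$ be the integral of $f_t(X)-f_t(\mathcal G)$ over the simulated time of all epochs.

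The actual service cost is at most $A_0+A$. Credits rise by at most $KA$ in total, which bounds the virtual preparation cost. The actual stores form a subsequence of the virtual stores, so $\mathrm{ALG}\le A_0+(K+1)A$.

Let $H$ be the optimum's current store, updated at the start of each epoch, and define

$$
\Psi=\alpha\sum_{g\in H}(F_g-y_g)+\sum_{g\in\mathcal G}y_g .
$$

This potential is nonnegative and starts at zero. It changes in three ways.

- When the optimum prepares $g$, it rises by at most $\alpha F_g$. The optimum's deletions do not raise it.
- Subtracting $\lambda$ from the credits in $X$ changes it by at most $\lambda(\alpha k-|X|)\le0$.
- Raising the credits of $R_j$ changes it at rate at most $-(\alpha-K)p_j+\alpha p_j\mathbf 1[H\cap R_j=\varnothing]$.

Summing gives $(\alpha-K)A\le\alpha(\mathrm{OPT}-A_0)$, and the claim follows. ∎

### B.2 Proof of Theorem 1(c)

In a *metrical task system*, an algorithm repeatedly sees a nonnegative cost function on a finite metric space and then moves. It pays the distance moved and the service cost of its new state. Let $\mathrm{opt}$ denote the optimal total cost. We use two published results, whose additive constants do not depend on the cost sequence.

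**Fact B.1** (Borodin et al., 1992). *Every $m$-point metric has a deterministic $(2m-1)$-competitive algorithm.*

**Fact B.2** (Coester and Lee, 2019, Theorem 1.1 and Corollary 1.4). *Every $m$-point metric has a randomized algorithm with expected service cost at most $\mathrm{opt}+b$ and expected movement at most $\gamma\,\mathrm{opt}+b$. Here $\gamma=O(\log^2m)$ in general, and $\gamma=O(\log m)$ on ultrametrics.*

For the deterministic bound, apply Fact B.1 to the at most $(eN/k)^k$ feasible stores with distance $\frac12F(U\triangle U')$. Total distance and total preparation cost differ by at most $kF_{\max}/2$.

For the randomized bound, we represent each store by several points of an ultrametric, following the multi-embedding idea of Bartal and Mendel (2004). Scale all costs so that $F_{\min}=2$, and choose $J$ with $2^J\ge kF_{\max}$. A *chain* is a sequence $P_0\supseteq\dots\supseteq P_J=\varnothing$ with $|P_0|\le k$ such that, for all $j$,

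$$
F(P_0\setminus P_j)\le2^{j+1},\qquad F_g>2^j/k\ \text{ for all } g\in P_j .
$$

For $g\in P_0$, the last index $j$ with $g\in P_j$ satisfies $F_g/4\le2^j<kF_g$. It therefore has $O(\log k)$ possible values, and there are $N^{O(k)}$ chains.

Give two distinct chains distance $2^{j+1}$, where $j$ is the least index from which they agree onward. This is an ultrametric. It dominates the preparation cost, since $F(P_0'\setminus P_0)\le F(P_0'\setminus P_j')\le2^{j+1}$.

Run Fact B.2 from the empty chain with service costs $f_t(P_0)$, and store $P_0$. It remains to show that $\mathrm{opt}=O(\log k)\,\mathrm{OPT}$.

Let $H_t$ be the optimal stores, and put $H_t^j=\{g\in H_t:F_g>2^j/k\}$. For each $j$, accumulate $F(H^j_t\triangle H^j_{t-1})$ over time. Whenever the sum exceeds $2^j$, place a *$j$-cut* between $t-1$ and $t$ and reset the sum.

Let $I_j(t)$ be the maximal interval around $t$ with no cut of index at least $j$, and set

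$$
P_j(t)=\bigcap_{s\in I_j(t)}H^j_s .
$$

These sets are nested, and $P_J(t)=\varnothing$. Every change of store creates a $0$-cut, so $P_0(t)=H_t$. Both $F(H_t\setminus H_t^j)$ and $F(H^j_t\setminus P_j(t))$ are at most $2^j$. Thus the sets form a chain.

If the highest cut between $t-1$ and $t$ has index $j$, the chain moves by at most $2^{j+2}$. If there is no cut, it does not move. The number of $j$-cuts is at most $\sum\min\{1,F_g/2^j\}$, summed over the optimum's insertions and deletions with $F_g>2^j/k$. Each insertion or deletion of $g$ is therefore charged at most

$$
4\sum_{j:\,2^j<kF_g}\min\{2^j,F_g\}=O(F_g\log k).
$$

Hence $\mathrm{opt}=O(\log k)\,\mathrm{OPT}$, and the ratio is $O(k\log k\log N)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Component Workloads

**The virtual process.** Scale all costs so that $F_{\min}=1$. Each component $i$ independently runs Fact B.2 on its subsets, starting from the empty set, with distance $\frac12F(U\triangle U')$ and $1\le\gamma=O(K_{\mathrm c}^2)$. Let $X_i$ be its state and $X=\bigcup_iX_i$. Write $f_t=\sum_if_{t,i}$, assigning tasks without compatible results to any component.

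Set $\zeta=\epsilon/(8\gamma)$ and $\lambda=\zeta/K_{\mathrm c}$. In epoch $t$, choose an integer $m\ge\max\{1,f_t(\varnothing)/\zeta\}$ and repeat the following $m$ times.

1. While $\mathbb E|X|>(1+\epsilon/2)k$, give every component the *rent* function $U\mapsto\lambda|U|$.
2. Record $X$ as a candidate, and then give component $i$ the function $f_{t,i}/m$.

Let $X_t$ be the candidate that minimizes $\mathbb Ef_t(X)$. All these decisions depend only on distributions. Each component therefore receives an oblivious input, and the components remain independent.

Every supplied function takes values in $[0,\zeta]$, and every move has length at least $1/2$. Evaluating each function before the move, instead of after it, thus adds at most $2\zeta$ times the movement.

Let $\Lambda$ be $\lambda$ times the number of rent steps. Following the optimal stores costs at most $\mathrm{OPT}+k\Lambda$ over all components. Fact B.2 gives

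$$
\sum_t\mathbb Ef_t(X_t)+(1+\epsilon/2)k\Lambda\le(1+\epsilon/4)(\mathrm{OPT}+k\Lambda)+b_1 .
$$

The same argument bounds $\Lambda$ on every prefix of steps, so the rent loops terminate. It also gives $k\Lambda\le(5\,\mathrm{OPT}+4b_1)/\epsilon$. With $\Delta_t=\mathbb EF(X_t\triangle X_{t-1})$, we obtain

$$
\sum_t\mathbb Ef_t(X_t)\le(1+\epsilon/4)\mathrm{OPT}+b_1,\qquad
\sum_t\Delta_t\le O(\gamma/\epsilon)\,\mathrm{OPT}+b_2. \tag{5}
$$

**Enforcing capacity.** The size $|X_t|$ is a sum of independent variables in $[0,K_{\mathrm c}]$ and has mean at most $(1+\epsilon/2)k$. The hypothesis implies $K_{\mathrm c}\le\epsilon k/4$. Bernstein's inequality then gives

$$
\Pr\bigl[|X_t|>(1+\epsilon)k-K_{\mathrm c}\bigr]\le e^{-\epsilon^2k/(51K_{\mathrm c})}\le p,\qquad p:=\frac1{4kW}\le\frac\epsilon4 .
$$

Consider independent copies $X^{(1)},X^{(2)},\dots$ of the entire process, generated as needed. Let $U_t$ be the first $X_t^{(a)}$ of size at most $(1+\epsilon)k$. The event that all copies before $a$ are too large is independent of copy $a$ and has probability at most $p^{a-1}$. Hence $\mathbb Ef_t(U_t)\le\mathbb Ef_t(X_t)/(1-p)$. Together with (5), this proves the service bound.

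Suppose that a copy fits at exactly one of the epochs $t-1$ and $t$. Then some component changes, and at one of these epochs the other components hold more than $(1+\epsilon)k-K_{\mathrm c}$ results. By independence and a union bound over components, this has probability at most $2p\Delta_t$.

The selected index changes only if this happens to a copy whose index is at most the one selected at $t-1$. Such a change costs at most $2kW$. The expected preparation cost at epoch $t$ is therefore at most

$$
\sum_{a\ge1}p^{a-1}\bigl(\Delta_t+2kW\cdot2p\Delta_t\bigr)\le3\Delta_t .
$$

Together with (5), this proves part (a). ∎

### C.2 General Workloads with Little Spare Storage

We use two published results.

**Fact C.1** (Spielman, 1996). *For some constant $\delta>0$, there are systematic binary codes with $S$ message bits, length $n=O(S)$, relative distance at least $4\delta$, and encoding circuits of size $O(S)$.*

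**Fact C.2** (Dinur, 2007, short assignment testers, in 3-CNF form). *For every $\delta>0$ there is $\kappa>0$ such that every circuit of size $s$ has a 3-CNF formula $\psi(x,y)$ with $s\log^{O(1)}s$ clauses and the following properties. Every accepted input $x$ extends to a satisfying assignment. If $x$ has relative distance more than $\delta$ from all accepted inputs, then every $y$ violates at least a $\kappa$ fraction of the clauses.*

For $s\in[S]$ and $v\in\{0,1\}$, let $\psi_{s,v}$ be the formula for a circuit of size $O(S)$ that accepts exactly the codewords whose $s$-th message bit is $v$. Choose $S=k/\log^{O(1)}k$ so that $n$ and all clause counts are $o(k)$.

Let $m$ be the largest multiple of $n$ with $3m\le k$. Repeat clauses as evenly as possible until each formula has $m$ clauses of three literal occurrences. This at worst halves $\kappa$. Set $\xi=\min\{\delta,\kappa/3\}$ and $\epsilon_0=\xi/4$. For large $k$, we have $\alpha k\le(3+\xi)m$.

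**Catalogue.** For each $i\in[n]$, create $m/n$ pairs of *expensive* results of cost $S$, with the two results of a pair labelled $x_i$ and $\neg x_i$. Also create $m$ triples of results of cost $1$. Given a formula, label the triples by the literals of its clauses. The formula's graph joins results in the same triple and results with contradictory labels.

Let $G(x)$ be the set of $m$ expensive results whose labels are false under $x$. A satisfying assignment $(x,y)$ gives a vertex cover of size $3m$: take $G(x)$ and, in each triple, omit one true literal.

Conversely, a cover of size at most $(3+\xi)m$ omits at least $(2-\xi)m$ results. Their labels are consistent, and each of the $2m$ pairs and triples contributes at most one of them. Extend these labels to an assignment $(x',y)$. It violates at most $\xi m$ clauses, so $x'$ is within relative distance $\delta$ of an accepted codeword $x$.

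The expensive part of this cover consists of $G(x')$ and at most $\xi m$ further results. It is therefore within Hamming distance $3\delta m$ of $G(x)$. Distinct codewords have sets $G(\cdot)$ at distance at least $8\delta m$. Consequently, covers for $\psi_{s,0}$ and $\psi_{s,1}$ that fit in the store have expensive parts at distance at least $2\delta m$.

**Task sequence.** A round draws a uniform message $z\in\{0,1\}^S$. Its stage $s$ presents $mS$ sweeps through the edges of the graph of $\psi_{s,z_s}$, with each edge given as a binary task.

An offline schedule holds $G(x)$ for the codeword $x$ of $z$, and prepares at most $2m$ cheap results per stage. It pays at most $3mS$ per round.

Fix a deterministic scheduler. The bit $z_s$ is independent of its store at the start of stage $s$. With probability at least $1/2$, the expensive part of that store is at distance at least $\delta m$ from that of every cover of the stage's graph that fits.

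In that event, either every sweep costs at least $1$, or some sweep is free. The store at the start of a free sweep is a cover, so reaching it takes weighted changes of at least $\delta mS$. After halving to account for deletions, the expected online cost is at least $\delta mS^2/4$ per round.

Repeating rounds and averaging over the scheduler's seed gives ratio at least $\delta S/12$. This proves part (b). ∎

### C.3 General Workloads Below the Threshold

Choose $\xi>0$ and $\alpha'<K$ with $\alpha<(1-2\xi)\alpha'$. Take the randomized construction of Appendix A with storage factor $\alpha'$ and capacity $k'=\Theta(\log k)$, small enough that $W\le k$.

Replace each result by $\lambda=\lfloor k/k'\rfloor$ copies of the same cost. Replace each task by the list of all binary tasks obtained by choosing one copy of each of its results. The schedule of Lemma A.3 lifts to a schedule with $k$ slots and $\lambda$ times the cost.

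Any scheduler for the new input induces one for the original input, as follows. At the start of each list, insert $g$ if at least $(1-\xi)\lambda$ of its copies are stored, and delete it if fewer than $(1-2\xi)\lambda$ are stored. For large $k$, this uses at most $\alpha'k'$ slots.

Each induced insertion can be charged to $\xi\lambda$ preparations of copies since the previous deletion of that result, or since the start. If the induced store misses a task, its list contains at least $\xi\lambda$ pairwise disjoint tasks that initially have no stored result. Each of these forces a cost of at least $1$.

The induced cost is thus at most $2\,\mathrm{ALG}/(\xi\lambda)$. The cost bounds of Appendix A now give ratio $\Omega(k')=\Omega(\log k)$. This proves part (c). ∎

## Appendix D: Proof of Theorem 3

**Step 1: Surrogate cost.** Let $\sigma$ be the random sequence of surrogate cost functions. Let $a_t(\sigma_1,\dots,\sigma_t)$ be the expected cost of $\mathcal A$ at epoch $t$ when this prefix is treated as a fixed input. For every realization of $\sigma$,

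$$
\sum_ta_t(\sigma_1,\dots,\sigma_t)\le\rho\,\mathrm{OPT}(\sigma)+b .
$$

Condition on the history before a block. The surrogates through the end of that block are then fixed, and the new seed is independent of them. The block's expected surrogate cost is therefore at most the sum of its $a_t$, plus $\alpha kF_{\max}$ for switching runs.

There are at most $B$ blocks. The expected total surrogate cost is thus at most $\rho\,\mathbb E[\mathrm{OPT}(\sigma)]+b+\alpha kF_{\max}B$.

**Step 2: Confidence.** Observations in $[0,1]$ have $1/2$-sub-Gaussian noise. Apply Theorem 2 of Abbasi-Yadkori et al. (2011) in reveal order. With probability at least $1-1/T$, it gives $\|\widehat\theta-\theta^\star\|_V\le\bar\beta$ at all times. On this event,

$$
0\le\ell_{rg}-\ell^-_{rg}\le\min\{1,\,2\bar\beta\|\phi_{rg}\|_{V^{-1}}\},\qquad \mathrm{OPT}(\sigma)\le\mathrm{OPT}.
$$

Off this event, the true and surrogate costs of any schedule differ by at most $\omega MT$. This contributes at most $(\rho+1)\omega M$ in expectation.

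**Step 3: Selected uncertainty.** Let $A_t=I+\sum\phi\phi^\top$, summed over all assignments through epoch $t$, with $A_t=I$ for $t\le0$. Then $\ln\det A_T\le\Lambda_T$. With $E=B+D$, the matrix $V$ used at epoch $t$ satisfies $V\succeq A_{t-E}$.

Since $\sum_t\ln(\det A_t/\det A_{t-E})\le E\Lambda_T$, at most $2E\Lambda_T$ epochs have $\det A_t>2\det A_{t-E}$. They contribute at most $2ME\Lambda_T$ to the sum of $\ell-\ell^-$ over the selected assignments.

In every other epoch, $A_t\preceq2A_{t-E}\preceq2V$. Summing over that epoch's assignments gives

$$
\sum\|\phi\|^2_{V^{-1}}\le2\operatorname{tr}\bigl(A_t^{-1}(A_t-A_{t-1})\bigr)\le2\ln\frac{\det A_t}{\det A_{t-1}} .
$$

These bounds total at most $2\Lambda_T$. By Cauchy–Schwarz, these epochs contribute at most $2\bar\beta\sqrt{2MT\Lambda_T}$.

Multiplying both contributions by $\omega$ and combining them with Steps 1 and 2 proves the theorem. ∎
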